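\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Int}{\mathrm{Int}\,}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\RR}{\mathcal R}
\newcommand{\M}{\mathbb M}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{On the monad generated by balanced capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} Balanced capacities on compacta do not form a submonad of the capacity monad. We prove that the smallest closed submonad containing them consists of the capacities $\nu$ such that $\nu(A_1)+\dots+\nu(A_k)\le k-1$ for all closed sets $A_1,\dots,A_k$ with empty intersection. The largest closed submonad contained in them consists of the capacities with a veto player. We also classify all closed submonads which preserve surjections. These include every closed submonad containing the probability measures. On an $n$-point space, $O(n^2\log n)$ rounds of multiplication produce every element of the generated monad. For approximation within a fixed $\e\in(0,1/6)$, the optimal number of rounds has order $n$.
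\end{abstract}

\maketitle

\section{Introduction}
Capacities go back to Choquet \cite{Ch}. Nykyforchyn and Zarichnyi \cite{NZ} showed that upper-semicontinuous normed capacities on compacta form a monad $\M$, whose multiplication is given by the Sugeno integral. Possibility and necessity capacities form submonads of $\M$. The main classes of cooperative game theory behave differently. Convex capacities \cite{NZ}, balanced capacities \cite{RB} and exact capacities \cite{RE} form subfunctors, but in each case a counterexample shows that the multiplication leads out of the class. (For a different composition of finite games, balancedness is preserved \cite{LR}.) These examples raise the question which we study here: which capacities can be obtained from balanced ones by repeated multiplication? In other words, what part of the Bondareva--Shapley condition survives?

The closest earlier results that we know concern Boolean functions. A capacity on a finite set with values in a fixed finite chain is a tuple of monotone Boolean functions, one for each level, and the multiplication composes them level by level. Classes of Boolean functions closed under composition were listed by Post \cite{Post}. For tuples of a fixed finite length, David and Zhuk \cite{DZ}, continuing work of Taimanov, describe such classes by invariant relations of a few canonical forms. The rules used below are counterparts of their disjunctive clauses. The generation of $k$-wise intersecting families by threshold functions \cite{Coh}, \cite{KP} is a one-level prototype of our description of the monad generated by balanced capacities. Our setting has a continuum of levels and arbitrary compacta, and our proofs do not depend on these results. We indicate borrowed ideas where they occur.

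We introduce weakly balanced capacities in Section 2. In Section 3 we give a general method for computing generated submonads. In Section 4 we classify the submonads of $\M$ which preserve surjections, and show that every submonad containing the probability measures is among them. In Section 5 we prove that balanced capacities generate exactly the weakly balanced ones. There we also find the submonads generated by probability measures and by convex and exact capacities, all submonads containing the balanced capacities, and the largest submonad contained in them. Finally, in Section 6 we estimate the number of multiplications needed on a finite space.

\section{Weakly balanced capacities}
All spaces are non-empty compact Hausdorff spaces (compacta), and all maps between them are continuous. The intersection of the empty family of subsets of $X$ is $X$.

We use the terminology of \cite{NZ}. A {\it capacity} on $X$ is a monotone function $\nu$ from the closed subsets of $X$ to $[0,1]$, with $\nu(\emptyset)=0$ and $\nu(X)=1$, which is upper-semicontinuous: if $\nu(B)<t$, then $\nu(B')<t$ for some closed neighborhood $B'$ of $B$. For open $U$, the number $\nu(U)$ is the supremum of $\nu(A)$ over closed $A\subset U$. The capacities on $X$ form a compactum $MX$ with the subbase
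$$O_+(U,s)=\{\nu\mid \nu(U)>s\},\qquad O_-(B,t)=\{\nu\mid\nu(B)<t\},$$
where $U$ is open and $B$ is closed. We order $MX$ pointwise. A map $f:X\to Y$ induces the map $Mf(\nu)(A)=\nu(f^{-1}(A))$. The unit of the monad $\M=(M,\eta,\mu)$ sends $x$ to the Dirac measure $\delta_x$, and
$$\mu X(\mathcal C)(A)=\sup\{t\in[0,1]\mid \mathcal C(\{\nu\in MX\mid\nu(A)\ge t\})\ge t\}.$$

For $c\in MY$ and a map $g:Y\to MX$ put $c\star g=\mu X(Mg(c))$. For closed $A\subset X$ and $t\in[0,1]$ we have
\begin{equation}\label{mix}
(c\star g)(A)\ge t\iff c(\{y\in Y\mid g(y)(A)\ge t\})\ge t.
\end{equation}
Indeed, the numbers $t$ satisfying the right-hand side form an initial segment of $[0,1]$. This segment is closed, because $c(\bigcap K_n)=\inf c(K_n)$ for decreasing closed sets $K_n$. It follows from (\ref{mix}) that $c\star g$ is monotone in $c$ and $g$, and that $Mf(c\star g)=c\star(Mf\circ g)$.

By a {\it subfunctor} $F$ of $M$ we always mean a family of {\it closed} sets $FX\subset MX$ which contain the Dirac measures and satisfy $Mf(FX)\subset FY$ for all $f:X\to Y$. It is {\it epimorphic} if $Mf(FX)=FY$ for all surjective $f$. It is a {\it submonad} if $\mu X(F(FX))\subset FX$ for all $X$. Equivalently, $c\star g\in FX$ for all $c\in FY$ and $g:Y\to FX$. By $\langle F\rangle$ we denote the intersection of all submonads containing $F$.

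Let $F^{[0]}X$ be the set of Dirac measures on $X$, and put
$$F^{[d+1]}X=\{c\star g\mid H\text{ is finite},\ c\in FH,\ g:H\to F^{[d]}X\}.$$
These sets lie in $\langle F\rangle X$, and they increase with $d$ since $\delta_h\star g=g(h)$. By induction, $Mf(F^{[d]}X)\subset F^{[d]}Y$, with equality for surjective $f$.

A capacity $\nu$ is {\it balanced} if $\sum_i\lambda_i\nu(A_i)\le1$ for all finite families of closed sets $A_i$ and numbers $\lambda_i\ge 0$ with $\sum_i\lambda_i\chi_{A_i}\le 1$. This holds if and only if $\nu\le p$ for some probability measure $p$ (see \cite{Bond}, \cite{Shap} for finite spaces and \cite{RB} for compacta). A capacity is {\it convex} if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ for all closed $A,B$. It is {\it exact} if it is the lower envelope of a non-empty closed convex set of probability measures. Probability measures and convex, exact and balanced capacities form subfunctors $P\subset MC\subset ME\subset MB$ \cite{NZ}, \cite{RB}, \cite{RE}.

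\begin{df} A capacity $\nu\in MX$ is called weakly balanced if $\sum_{i=1}^k\nu(A_i)\le k-1$ for all $k\ge 1$ and all closed sets $A_1,\dots,A_k$ with empty intersection. We denote the set of such capacities by $MWX$.
\end{df}

Taking $\lambda_i=1/(k-1)$ for $k\ge 2$, we see that $MB\subset MW$. On the space $\{1,2,3\}$, the capacity equal to $1/2$ on all non-empty proper subsets is weakly balanced but not balanced. It equals $p\star g$, where $p$ is the uniform measure on two points and $g$ takes the values $\delta_1$ and $(\delta_2+\delta_3)/2$. A four-point example of this kind is given in \cite{RE}.

\section{Rules and generated submonads}
A {\it rule} is an expression $S\vdash T$, where $S=(s_i)_{i\in I}$ and $T=(t_j)_{j\in J}$ are finite, possibly empty, families of numbers from $(0,1)$. The order of the entries in $S$ and $T$ is irrelevant, but repetitions count. When a rule is given, we write $H=I\sqcup J$.

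\begin{df} A capacity $\nu\in MX$ violates the rule $S\vdash T$ if there are closed sets $A_i,B_j\subset X$ such that
\begin{equation}\label{viol}
\nu(A_i)>s_i\quad(i\in I),\qquad \nu(B_j)<t_j\quad(j\in J),\qquad \bigcap_{i\in I}A_i\subset\bigcup_{j\in J}B_j.
\end{equation}
Otherwise $\nu$ obeys the rule.
\end{df}

By upper-semicontinuity we can enlarge the sets $B_j$ in (\ref{viol}) so that
\begin{equation}\label{int}
\bigcap_{i\in I}A_i\subset\bigcup_{j\in J}\Int B_j.
\end{equation}
For a set of rules $\Gamma$, let $M_\Gamma X$ consist of the capacities on $X$ which obey all rules from $\Gamma$. For a subfunctor $F$, let $\Gamma(F)$ consist of the rules obeyed by all elements of all spaces $FX$.

\begin{lemma}\label{sub} $M_\Gamma$ is a submonad of $\M$ for each set of rules $\Gamma$.
\end{lemma}

\begin{proof} It is enough to consider a single rule. Let $\nu$ satisfy (\ref{viol}) and (\ref{int}). By compactness, the sets $A_i$ have closed neighborhoods $A_i'$ with $\bigcap A_i'\subset\bigcup B_j$. Every capacity in the neighborhood $\bigcap_i O_+(\Int A_i',s_i)\cap\bigcap_j O_-(B_j,t_j)$ of $\nu$ violates the rule. Hence $M_\Gamma X$ is closed.

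If $\delta_x$ satisfies the inequalities in (\ref{viol}), then $x\in\bigcap A_i\setminus\bigcup B_j$. So Dirac measures obey the rule. If $Mf(\nu)$ violates the rule, then taking preimages shows that $\nu$ violates it.

Finally, let $c\star g$ violate the rule by means of sets $A_i,B_j$. Consider the closed sets
$$A_i^*=\{y\mid g(y)(A_i)\ge (c\star g)(A_i)\},\qquad B_j^*=\{y\mid g(y)(B_j)\ge t_j\}.$$
By (\ref{mix}) we have $c(A_i^*)>s_i$ and $c(B_j^*)<t_j$. So either $c$ violates the rule, or there is $y\in\bigcap A_i^*\setminus\bigcup B_j^*$, and then $g(y)$ violates it.
\end{proof}

\begin{df} A witness for the rule $S\vdash T$ is a capacity $c\in MH$ such that $c(H\setminus\{i\})>s_i$ for $i\in I$ and $c(\{j\})<t_j$ for $j\in J$. A subfunctor $F$ has witnesses if each rule outside $\Gamma(F)$ has a witness in $FH$.
\end{df}

A witness violates its rule, because $\bigcap_{i\in I}(H\setminus\{i\})=J$.

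\begin{lemma}\label{wit} Let $F$ be an epimorphic subfunctor, or a submonad containing $P$. Then $F$ has witnesses.
\end{lemma}

\begin{proof} Let $\nu\in FX$ satisfy (\ref{viol}) and (\ref{int}). The open sets $V_i=X\setminus A_i$ and $V_j=\Int B_j$ cover $X$. Choose a partition of unity $(\varphi_h)_{h\in H}$ with closed supports $Z_h\subset V_h$.

Suppose that $F$ is epimorphic. Let $Z$ be the disjoint sum of the sets $Z_h$, with the natural maps $f:Z\to X$ and $q:Z\to H$. Since $f$ is onto, $\nu=Mf(\nu')$ for some $\nu'\in FZ$. We have $f^{-1}(A_i)\subset q^{-1}(H\setminus\{i\})$ and $q^{-1}(j)\subset f^{-1}(B_j)$. Hence $Mq(\nu')\in FH$ is a witness.

Suppose that $F$ is a submonad containing $P$. Define $g:X\to PH$ by $g(x)=\sum_h\varphi_h(x)\delta_h$. Then $g(x)(H\setminus\{i\})=1$ for $x\in A_i$, and $g(x)(\{j\})=0$ for $x\notin B_j$. By (\ref{mix}), $\nu\star g\in FH$ is a witness.
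\end{proof}

The induction in the next proof adapts the interpolation argument of Baker and Pixley \cite{BP}. Witnesses take the place of near-unanimity operations.

\begin{theorem}\label{gen} Let a subfunctor $F$ have witnesses. Then
$$\langle F\rangle X=M_{\Gamma(F)}X=\Cl\bigcup_{d\ge0}F^{[d]}X$$
for each compactum $X$, and $\langle F\rangle$ is epimorphic.
\end{theorem}

\begin{proof} By Lemma \ref{sub} we have $\Cl\bigcup_d F^{[d]}X\subset\langle F\rangle X\subset M_{\Gamma(F)}X$. Take any $\nu\in M_{\Gamma(F)}X$. Each neighborhood of $\nu$ contains the set of all solutions $\xi\in MX$ of some finite system
$$\xi(A_i)>s_i\quad(i\in I),\qquad \xi(B_j)<t_j\quad(j\in J)$$
satisfied by $\nu$, where the sets $A_i,B_j$ are closed and $s_i,t_j\in(0,1)$. We show by induction on $m=|I|+|J|$ that each such system has a solution in $F^{[m]}X$.

If there is a point $x\in\bigcap A_i\setminus\bigcup B_j$, then $\delta_x$ is a solution. This covers the case $m=0$. Otherwise $\nu$ violates the rule $(s_i)\vdash(t_j)$. So this rule is not in $\Gamma(F)$, and it has a witness $c\in FH$. By the inductive hypothesis, for each $h\in H$ there is $g(h)\in F^{[m-1]}X$ which satisfies all the inequalities except possibly the one with index $h$. Put $\xi=c\star g\in F^{[m]}X$.

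For $i\in I$, let $a$ be the least of the numbers $c(H\setminus\{i\})$ and $g(h)(A_i)$, $h\ne i$. Then $\xi(A_i)\ge a>s_i$ by (\ref{mix}). For $j\in J$ we have $\{h\mid g(h)(B_j)\ge t_j\}\subset\{j\}$ and $c(\{j\})<t_j$, so $\xi(B_j)<t_j$ by (\ref{mix}). This completes the induction and proves the equalities.

If $f:X\to Y$ is onto, then the compact set $Mf(\langle F\rangle X)$ contains all the sets $F^{[d]}Y$. Hence it equals $\langle F\rangle Y$.
\end{proof}

\section{Characterization of epimorphic submonads}
Different sets of rules can define the same submonad. We now single out one set for each epimorphic submonad.

\begin{df} A set of rules $\Gamma$ is called a calculus if it satisfies the conditions:
\begin{enumerate}
\item[(C1)] $(s\vdash s)\in\Gamma$ for each $s\in(0,1)$;
\item[(C2)] deleting an entry from a rule in $\Gamma$ gives a rule in $\Gamma$;
\item[(C3)] if $(S\vdash T,u)\in\Gamma$, $(v,S'\vdash T')\in\Gamma$ and $v<u$, then $(S,S'\vdash T,T')\in\Gamma$;
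\item[(C4)] for all $k,l$, the rules in $\Gamma$ with $k$ left and $l$ right entries form a closed subset of $(0,1)^{k+l}$.
\end{enumerate}
\end{df}

\begin{lemma}\label{sound} $\Gamma(F)$ is a calculus for each subfunctor $F$.
\end{lemma}

\begin{proof} Condition (C1) expresses monotonicity. A violation of a shortened rule extends to the original rule if we add $A_i=X$ or $B_j=\emptyset$, which gives (C2). Condition (C4) holds because the inequalities in (\ref{viol}) are strict.

For (C3), let $\nu$ violate $S,S'\vdash T,T'$ by means of sets satisfying (\ref{int}). Let $A,A'$ be the intersections of the sets corresponding to $S,S'$, and let $B,B'$ be the unions of the sets corresponding to $T,T'$. Then $A\cap A'\subset(\Int B)\cup B'$. The closed set $C=A\setminus\Int B$ satisfies $A\subset B\cup C$ and $C\cap A'\subset B'$. If $\nu(C)<u$, then $\nu$ violates $S\vdash T,u$. Otherwise $\nu(C)>v$, and $\nu$ violates $v,S'\vdash T'$.
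\end{proof}

For the converse we use a maximal consistent set, as in the completeness theorem for Scott's entailment relations \cite{Sc}.

\begin{lemma}\label{compl} Let $\Gamma$ be a calculus. Then each rule $S\vdash T$ outside $\Gamma$ has a witness in $M_\Gamma H$.
\end{lemma}

\begin{proof} By (C1) and (C2), $\Gamma$ contains all rules with at most one entry. In particular, $H\neq\emptyset$. By (C4) we can choose $s_i'>s_i$ and $t_j'<t_j$ such that the rule $(s_i')\vdash(t_j')$ is not in $\Gamma$.

Consider formal symbols $[A>a]$ and $[B<b]$, where $A,B\subset H$ and $a,b\in(0,1)$. Call a finite list of symbols $[A_k>a_k]$, $[B_l<b_l]$ {\it contradictory} if the rule $(a_k)\vdash(b_l)$ is in $\Gamma$ and $\bigcap A_k\subset\bigcup B_l$. By (C2), a contradictory list remains so when repetitions of symbols are erased. Call a set of symbols {\it consistent} if no contradictory list can be formed from its elements.

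The symbols $[H\setminus\{i\}>s_i']$, $i\in I$, and $[\{j\}<t_j']$, $j\in J$, form a consistent set. Indeed, if a list omits the symbol with index $h$, then the required inclusion fails at the point $h$. The list containing each symbol once has its rule outside $\Gamma$. By Zorn's Lemma, this set lies in a maximal consistent set $\Sigma$. It has two properties.

(a) {\it If $C\subset H$ and $v<u$, then $[C<u]\in\Sigma$ or $[C>v]\in\Sigma$.} Otherwise, by maximality, each of these two symbols, taken once, forms a contradictory list together with some elements of $\Sigma$. The corresponding inclusions have the form $A\subset B\cup C$ and $C\cap A'\subset B'$. They give $A\cap A'\subset B\cup B'$. By (C3), the elements of $\Sigma$ from the two lists together form a contradictory list, which is impossible.

(b) {\it If $[C>u]\in\Sigma$ and $C\subset D$, then $[D<u]\notin\Sigma$, and $[D>v]\in\Sigma$ for all $v<u$.} This follows from (C1) and (a).

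Put $c(C)=\sup\{u\mid [C>u]\in\Sigma\}$, where $\sup\emptyset=0$. By (b), the function $c$ is monotone, and $c(C)>s$ implies $[C>s]\in\Sigma$. By (a), $c(C)<t$ implies $[C<t]\in\Sigma$. Each of the symbols $[\emptyset>s]$ and $[H<t]$ is contradictory by itself, so $c(\emptyset)=0$ and $c(H)=1$. Thus $c$ is a capacity. A violation by $c$ of a rule from $\Gamma$ would give a contradictory list in $\Sigma$, so $c\in M_\Gamma H$. Finally, $c(H\setminus\{i\})\ge s_i'>s_i$ by the definition of $c$, and $c(\{j\})\le t_j'<t_j$ by (b).
\end{proof}

\begin{theorem}\label{class} The correspondence $\Gamma\mapsto M_\Gamma$ is an inclusion-reversing bijection between calculi and epimorphic submonads of $\M$. Its inverse is $F\mapsto\Gamma(F)$. Each submonad containing $P$ is epimorphic.
\end{theorem}

\begin{proof} Let $\Gamma$ be a calculus. By Lemma \ref{compl}, $\Gamma(M_\Gamma)=\Gamma$ and $M_\Gamma$ has witnesses. By Lemma \ref{sub} and Theorem \ref{gen}, $M_\Gamma=\langle M_\Gamma\rangle$ is an epimorphic submonad.

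Now let $F$ be a submonad which is epimorphic or contains $P$. By Lemma \ref{wit} and Theorem \ref{gen}, $F=\langle F\rangle=M_{\Gamma(F)}$ and $F$ is epimorphic. The set $\Gamma(F)$ is a calculus by Lemma \ref{sound}.
\end{proof}

Not every submonad is epimorphic. For a non-empty closed set $K$, let $u_K(A)=1$ if $K\subset A$ and $u_K(A)=0$ otherwise. The capacities $u_K$ with connected $K$ form a copy of the continuum hyperspace monad. It contains only Dirac measures on the Cantor set, but not on $[0,1]$.

\section{Submonads above and below balanced capacities}
Let $MLX$ consist of the capacities on $X$ such that
$$\nu(A\cap B)\ge\nu(A)+\nu(B)-1$$
for all closed $A,B$. Let $MSX$ consist of the capacities from $MLX$ which are also subadditive, that is, $\nu(A\cup B)\le\nu(A)+\nu(B)$. The {\it size} of a rule is the number $\sigma=\sum_{i}(1-s_i)+\sum_{j}t_j$.

\begin{lemma}\label{three} A rule has a witness in $PH$ if $\sigma>1$. It has a witness in $MCH$ if $|J|\ge2$. It has a witness in $MBH$ if $|J|=1$ and $|I|\ge 2$.
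\end{lemma}

\begin{proof} In the first case take the probability measure with masses $(1-s_i)/\sigma$ and $t_j/\sigma$. In the second case take $u_J$. In the third case let $J=\{j\}$. Put $c(A)=1$ if $j\in A$ and $|A|\ge2$, and $c(A)=0$ otherwise. This is a witness, and it is balanced since $c\le\delta_j$.
\end{proof}

\begin{theorem}\label{main} We have $\langle MB\rangle=MW$, $\langle MC\rangle=\langle ME\rangle=ML$ and $\langle P\rangle=MS$. Moreover, $\bigcup_d MB^{[d]}X$ is dense in $MWX$ for each compactum $X$.
\end{theorem}

\begin{proof} A capacity $\nu$ obeys all rules of size at most $1$ with $k$ left and $l$ right entries if and only if
\begin{equation}\label{bonf}
\sum_{i=1}^k(1-\nu(A_i))+\sum_{j=1}^l\nu(B_j)\ge1\quad\text{whenever}\quad\bigcap_{i=1}^k A_i\subset\bigcup_{j=1}^l B_j.
\end{equation}
Indeed, a violation makes the left-hand side less than the size of the rule. Conversely, if the left-hand side is less than $1$, then all $\nu(A_i)>0$ and all $\nu(B_j)<1$. We then get a violated rule of size at most $1$ by taking $s_i$ slightly below $\nu(A_i)$ and $t_j$ slightly above $\nu(B_j)$.

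Let $\Gamma_0$, $\Gamma_1$ and $\Gamma_\infty$ consist of the rules of size at most $1$ with $l=0$, with $l\le 1$, and with arbitrary $l$, respectively. Then
$$M_{\Gamma_0}=MW,\qquad M_{\Gamma_1}=ML,\qquad M_{\Gamma_\infty}=MS.$$
The first equality is immediate from (\ref{bonf}). The inequalities defining $ML$ and $MS$ are instances of (\ref{bonf}) with $(k,l)=(2,1)$ and $(1,2)$. Conversely, for $\nu\in MLX$ induction gives $1-\nu(\bigcap A_i)\le\sum(1-\nu(A_i))$. The inclusion in (\ref{bonf}) gives $\nu(\bigcap A_i)\le\sum\nu(B_j)$ if $l\le1$ or $\nu$ is subadditive. This proves the other two equalities.

Let $(F,\Gamma)$ be one of the pairs $(MB,\Gamma_0)$, $(MC,\Gamma_1)$, $(ME,\Gamma_1)$, $(P,\Gamma_\infty)$. We have $F\subset M_\Gamma$; for $MC$ and $ME$, note that the inequality defining $ML$ passes to lower envelopes. Let $\Delta$ consist of all rules $\vdash t$ and all rules $s\vdash t$ with $t\le s$. Every capacity obeys them. By Lemma \ref{three}, each rule outside $\Gamma\cup\Delta$ has a witness in $FH$. Hence $\Gamma(F)=\Gamma\cup\Delta$ and $F$ has witnesses. It remains to apply Theorem \ref{gen}.
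\end{proof}

As a consequence, the Bondareva--Shapley Theorem remains true when both $MB$ and $P$ are replaced by the monads which they generate.

\begin{cor} A capacity $\nu\in MX$ is weakly balanced if and only if $\nu\le\xi$ for some $\xi\in MSX$.
\end{cor}

\begin{proof} Necessity. By the finite Bondareva--Shapley Theorem and induction on $d$, each element of $MB^{[d]}X$ is dominated by an element of $P^{[d]}X\subset MSX$. The order of $MX$ is closed. Indeed, if $\nu(A)>a>\xi(A)$, take a closed neighborhood $B$ of $A$ with $\xi(B)<a$; then $\nu'\not\le\xi'$ for all $\nu'\in O_+(\Int B,a)$ and $\xi'\in O_-(B,a)$. Since $MSX$ is compact, the capacities dominated by its elements form a closed set. This set contains $MWX$ by Theorem \ref{main}.

Sufficiency. We have $MS\subset MW$, and a capacity dominated by a weakly balanced one is weakly balanced.
\end{proof}

Next we list all submonads containing $MB$.

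\begin{df} Let $D$ be a set of finite unordered tuples $(w_1,\dots,w_k)$ of numbers from $(0,1)$ with $\sum w_i\le1$. We call $D$ solid if it contains all tuples of length at most $1$, is stable under deleting and decreasing entries, and its tuples of length $k$ form a closed subset of $(0,1)^k$ for each $k$.
\end{df}

Let $M^DX$ consist of the capacities $\nu$ with the following property: if $(w_1,\dots,w_k)\in D$ and closed sets $A_i$ satisfy $\nu(A_i)>1-w_i$, then $A_1\cap\dots\cap A_k\ne\emptyset$.

\begin{theorem} The correspondence $D\mapsto M^D$ is an inclusion-reversing bijection between solid sets and submonads of $\M$ containing $MB$.
\end{theorem}

\begin{proof} Such submonads contain $P$. By Theorem \ref{class}, they correspond to the calculi contained in $\Gamma(MB)=\Gamma_0\cup\Delta$. Each calculus $\Gamma$ contains $\Delta$, because $\Gamma=\Gamma(M_\Gamma)$. So we have to decide when a set
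$$\Delta\cup\{(1-w_1,\dots,1-w_k\vdash\ )\mid (w_1,\dots,w_k)\in D\}$$
is a calculus, where $D$ consists of tuples with sum at most $1$.

Condition (C1) always holds. Condition (C2) says that $D$ contains all tuples of length at most $1$ and is stable under deletion. Condition (C4) says that $D$ is closed. In (C3) the first rule must belong to $\Delta$, so the conclusion is obtained from the second rule by deleting or increasing a left entry, and each such change can occur. The set $\Delta$ is stable under these changes. Thus (C1)--(C4) hold exactly when $D$ is solid.
\end{proof}

For example, for $r\in[0,1]$ take the tuples with sum at most $r$, together with all tuples of length $1$. The corresponding submonad is defined by the inequalities $\sum_{i=1}^k\nu(A_i)\le k-r$ for closed sets with empty intersection. This gives a chain of continuum many submonads from $MW$ to $M$.

We turn to submonads contained in $MB$. A point $x$ is a {\it veto player} of $\nu$ if $\nu\le\delta_x$. Let $MVX$ be the set of capacities on $X$ which have a veto player. The proof below uses tensor powers of capacities, cf.\ \cite{KZ}.

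\begin{theorem} $MV$ is the largest submonad of $\M$ contained in $MB$.
\end{theorem}

\begin{proof} By compactness, $\nu$ has a veto player if and only if any finitely many closed sets of positive capacity have a common point. This means that $\nu$ obeys all rules with empty right side. So $MV$ is a submonad by Lemma \ref{sub}, and clearly $MV\subset MB$.

Let $F$ be any submonad and $\nu\in FX\setminus MVX$. There are $t>0$ and closed sets $A_1,\dots,A_k$, $k\ge2$, with empty intersection and with $\nu(A_i)\ge t$. We construct $\nu_d\in F(X^d)$ such that
$$\nu_d(A_{i_1}\times\dots\times A_{i_d})\ge t\quad\text{for all } i_1,\dots,i_d.$$
Put $\nu_1=\nu$. Given $\nu_d$, define $g:X\to F(X^{d+1})$ by $g(x)=Me_x(\nu_d)$, where $e_x(y)=(x,y)$.

The map $g$ is continuous. Indeed, let $U$ be open and $g(x)(U)>a$. Then $\{x\}\times K\subset U$ for some closed $K$ with $\nu_d(K)>a$, and this inclusion persists near $x$. Let $B$ be closed and $g(x)(B)<a$. Then $e_x^{-1}(B)\subset\Int K$ for some closed $K$ with $\nu_d(K)<a$, and this inclusion also persists near $x$. By (\ref{mix}), the capacity $\nu_{d+1}=\nu\star g$ has the required property.

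Each point of $X^d$ lies in at most $(k-1)^d$ of the $k^d$ products. If $\nu_d$ is balanced, then $tk^d\le(k-1)^d$. This fails for large $d$, so $F\not\subset MB$.
\end{proof}

\section{The number of multiplications}
In this section $X=\{1,\dots,n\}$ and $n\ge2$. For $\e\ge0$, let $d_\e(n)$ be the least $d$ with the following property: for each $\nu\in MWX$ there is $\xi\in MB^{[d]}X$ such that $|\nu(A)-\xi(A)|\le\e$ for all $A\subset X$. We will see that $d_0(n)$ is finite. So no closure is needed to generate $MWX$ for finite $X$.

We use a weighted version of the hypotheses game of Kozachinskiy and Podolskii \cite{KP}. Fix $\nu\in MWX$ and call $w(U)=1-\nu(X\setminus U)$ the {\it weight} of $U\subset X$. The weight is monotone, and weak balancedness says that each cover of $X$ has total weight at least $1$. A partition of a family of sets into non-empty blocks $\RR_h$ is {\it admissible} if
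$$\sum_h\min\{w(U)\mid U\in\RR_h\}\ge1.$$
The game starts with the family of all non-empty subsets of $X$. In each round we choose an admissible partition of the current family, and the opponent discards one block. The game ends when the current family no longer covers $X$.

\begin{lemma}\label{game} If we can force the game to end within $d$ rounds, then $\nu\in MB^{[d+1]}X$.
\end{lemma}

\begin{proof} We first prove by induction on $d$ the following claim: if the end can be forced within $d$ rounds from a family $\U$, then some $\xi\in P^{[d]}X$ satisfies $\xi(X\setminus U)\ge\nu(X\setminus U)$ for all $U\in\U$.

If some point $x$ is not covered by $\U$, take $\xi=\delta_x$. Otherwise let $(\RR_h)_{h\in H}$ be our first partition, and let $g(h)\in P^{[d-1]}X$ be the capacity given by the inductive hypothesis for $\U\setminus\RR_h$. By admissibility there is $p\in PH$ with $p(\{h\})\le w(U)$ for all $h$ and $U\in\RR_h$. Take $U\in\RR_h$ and put $t=\nu(X\setminus U)$. Then $p(H\setminus\{h\})\ge t$, and $g(h')(X\setminus U)\ge t$ for $h'\ne h$. By (\ref{mix}), $\xi=p\star g$ is as required.

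So $\nu\le\xi$ for some $\xi\in P^{[d]}X$. Define a capacity $c$ on $X\cup\{0\}$ by $c(A)=\nu(A\cap X)$ if $0\in A$, and $c(A)=0$ otherwise. It is balanced, since $c\le\delta_0$. Put $g(0)=\xi$ and $g(x)=\delta_x$ for $x\in X$. By (\ref{mix}), $(c\star g)(A)=\min\{\xi(A),\nu(A)\}=\nu(A)$ for all $A\subset X$.
\end{proof}

Part (a) of the next theorem follows the equal-splitting strategy of \cite{KP}. Part (b) needs a different strategy, because the weights can be arbitrarily small. Part (c) combines majority amplification with a Shannon-type counting argument.

\begin{theorem} The following estimates hold.
\begin{enumerate}
\item[(a)] $d_\e(n)\le 3n\lceil1/\e\rceil$ for $0<\e<1$.
\item[(b)] $d_0(n)\le n^2(5+2\ln n)$.
\item[(c)] For each $\e\in[0,1/6)$ there is $\gamma>0$ such that $d_\e(n)\ge\gamma n$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

\begin{proof} A family of $N\ge m$ sets can be partitioned into $m$ blocks, each of size at least $\lfloor N/m\rfloor\ge N/(2m)$. We call such a partition {\it even}. Suppose that a family of at most $2^n$ sets loses a block of an even partition $q$ times, and each of these partitions has at most $m$ blocks. The family is non-empty before the last loss, so $2^ne^{-(q-1)/(2m)}\ge1$. Since $n\ge 2$, we obtain
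\begin{equation}\label{count}
q\le1+2mn\ln2\le 2mn.
\end{equation}

(a) Replace $\nu(A)$ by $\min\{\nu(A),1-\e\}$ for all $A\ne X$. The new capacity is weakly balanced and differs from $\nu$ by at most $\e$. All non-empty sets now have weight at least $\e$. Put $m=\lceil1/\e\rceil$. While the current family has at least $m$ members, use an even partition into $m$ blocks. It is admissible since $m\e\ge1$. Afterwards use the partition into one-element blocks, which is admissible as long as the family covers $X$. By (\ref{count}), the game lasts at most $2mn+m-1$ rounds. Now apply Lemma \ref{game}.

(b) Put $w_i=w(\{i\})$ and number the points so that $w_1\ge\dots\ge w_n$. Divide the current family $\U$ into the groups $\U_i=\{U\in\U\mid\min U=i\}$. Call a group {\it large} if it has at least $n$ members, and {\it small} otherwise. Let $a_j$ be the number of large groups $\U_i$ with $i\le j$. Partition each large group $\U_i$ evenly into
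$$m_i=\Big\lceil\sum_{j=i}^n\frac1{a_j}\Big\rceil\le n$$
blocks, and each small group into one-element blocks.

We check that this partition is admissible when $\U$ covers $X$. All members of $\U_i$ have weight at least $w_i$. So the blocks of the large groups contribute at least
$$\sum_{\U_i\text{ large}}m_iw_i\ \ge\sum_{\U_i\text{ large}}\ \sum_{j=i}^n\frac{w_j}{a_j}\ =\sum_{j:\,a_j>0}w_j.$$
If $a_j=0$, then any member of $\U$ containing $j$ lies in a small group. Hence the members of the small groups, together with the sets $\{j\}$ with $a_j>0$, cover $X$. Their total weight is at least $1$, which proves admissibility.

Now fix a play of the game. There are at most $n(n-1)$ rounds in which a block of a small group is discarded. Let $L$ be the set of those $i$ for which $\U_i$ loses a block while it is large, and let $\tau_i$ be the last round in which this happens. The numbers $a_j$ do not increase during the play, so $m_i$ does not decrease while $\U_i$ is large. By (\ref{count}), the group $\U_i$ loses at most $2n\,m_i(\tau_i)$ blocks while it is large. Here values are taken at the beginning of the indicated round.

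Fix $j$ and list the indices $i\in L$ with $i\le j$ in decreasing order of $\tau_i$. If $i$ is the $b$-th index in this list, then $a_j(\tau_i)\ge b$, because a group which is large in a later round is large in round $\tau_i$ as well. Therefore
$$\sum_{i\in L}m_i(\tau_i)\le n+\sum_{j=1}^n\ \sum_{i\in L,\,i\le j}\frac1{a_j(\tau_i)}\le n+n\sum_{b=1}^n\frac1b\le n(2+\ln n).$$
So the game lasts at most $n(n-1)+2n^2(2+\ln n)$ rounds, and Lemma \ref{game} gives the estimate.

(c) Embedding a smaller space into $X$ and retracting onto it shows that $d_\e(n)$ does not decrease with $n$. So we may assume that $n$ is even. The subsets of size $n/2$ form $N=\frac12\binom n{n/2}\ge 2^{n-1}/(n+1)$ complementary pairs. Let $\A$ be any of the $2^N$ families consisting of one set from each pair. Any two members of $\A$ intersect.

Put $\nu_\A(A)=2/3$ for the proper subsets $A\subset X$ which contain a member of $\A$, and $\nu_\A(A)=0$ for the other proper subsets. A family with empty intersection contains either a set of capacity $0$ or at least three proper subsets. Hence $\nu_\A\in MWX$.

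Put $t=2/3-\e>1/2$ and choose $\beta\in(0,1/2)$ with $t(1-\beta)>1/2$. By the law of large numbers there is an odd $m\ge3$, depending only on $\e$, with the following property. Among $m$ independent trials with success probability at least $t(1-\beta)$, the majority succeed with probability at least $1-\beta$.

By a {\it tree} of depth $d$ we mean the complete $m$-ary tree with $m^d$ leaves labelled by points of $X$. A leaf accepts a set $A$ if its label lies in $A$. Any other vertex accepts $A$ if the majority of its children do, and the tree accepts $A$ if its root does. Since $m$ is odd, each tree accepts exactly one of the sets $A$ and $X\setminus A$.

We claim that for each $\xi\in MB^{[d]}X$ there is a random tree of depth $d$ such that each set $A$ with $\xi(A)\ge t$ is accepted with probability at least $1-\beta$. For $d=0$ and $\xi=\delta_x$, take a leaf labelled by $x$. For $d>0$ write $\xi=c\star g$ with $c\in MBH$ and $g:H\to MB^{[d-1]}X$, and choose $p\in PH$ with $c\le p$. Build the $m$ subtrees of the root independently: for each of them, draw $h$ according to $p$ and then draw the random tree for $g(h)$. If $\xi(A)\ge t$, then $p(\{h\mid g(h)(A)\ge t\})\ge t$ by (\ref{mix}). So each subtree accepts $A$ with probability at least $t(1-\beta)$, and the claim follows.

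Now let $d=d_\e(n)$. For each $\A$ there is $\xi\in MB^{[d]}X$ with $\xi(A)\ge t$ for all $A\in\A$. By averaging, some tree of depth $d$ accepts at least $(1-\beta)N$ members of $\A$. A fixed tree does this for at most $\sum_{i\le\beta N}\binom Ni\le2^{\theta N}$ families $\A$, where $\theta<1$ is the binary entropy of $\beta$. There are $n^{m^d}$ trees of depth $d$, so $n^{m^d}2^{\theta N}\ge2^N$. Thus
$$m^d\ge\frac{(1-\theta)2^{n-1}}{(n+1)\log_2n},$$
which proves (c).
\end{proof}

So $d_\e(n)$ has order exactly $n$ for each fixed $\e\in(0,1/6)$. For exact generation our bounds have orders $n$ and $n^2\log n$, and we do not know the true order of $d_0(n)$.

\end{document}
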